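\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\pe}{\mathrel{{+}{=}}}
\newcommand{\me}{\mathrel{{-}{=}}}

\title{Wigner Bilinear Networks at Minimal Width:\\ Exact Completeness with Input Plus Output Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wigner bilinear networks realize all polynomial SO(3)-equivariant maps and approximate all continuous ones, but the known proof uses a number of channels that grows with the target and the accuracy.
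We determine the width that this theorem requires.
For inputs and outputs with at most $n$ and $m$ copies of each irreducible representation, $n,m\ge2$, it is exactly $n+m$.
This width suffices with invertible blocks that form one product on the frames $|k|\le1$ and, for $m\ge3$, without raising the band limit.
One channel fewer fails for almost every cubic map once the angular degree $L$ of the data is large, whatever the depth, hidden band limit and number of products per block.
At every $L$, the possible saving is $O(\sqrt{n+m}/(L+1))$ channels.
We also treat a stack with no additional channels: from eight channels on it is universal in the mean, but not uniformly.
\end{abstract}

\section{Introduction}

Equivariant interatomic potentials store the state of an atom as a list of irreducible representations (irreps) of SO(3), and obtain nonlinearity by multiplying them.
Universality theorems support this design: iterated Clebsch--Gordan products span the polynomial equivariants, which are dense among the continuous ones~\cite{dym,maennel}.
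Li et al.~\cite{dpa4} proved such a theorem for the Wigner bilinear network (WBN), the nonlinearity of their DPA4 potential.
Their Theorem~S-1.2 has two conclusions: every polynomial equivariant map equals a WBN, and every continuous one is a uniform limit of WBNs on compact sets.

That proof is expensive in memory.
It reserves a channel for each node of each coupling tree, so its width depends on the target and the accuracy.
General universality theories for equivariant networks also let multiplicities grow~\cite{yarotsky,pacini}, and recent work on complete tensor products concerns the couplings available to a single layer~\cite{xie,heyraud,liang}.
A potential, however, runs at one fixed width.
How many channels does completeness need?

Without symmetry, the minimal width for approximating maps $\R^n\to\R^m$ has been studied extensively.
In the uniform norm, $n+m$ neurons suffice for ReLU~\cite{hanin} and $n+m+2$ for nonaffine polynomial activations~\cite{kidger}.
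Topology supplies lower bounds for monotone activations~\cite{hwang,ren}; in particular, Chu and Weinkove~\cite{chu} showed that $n+m$ is optimal for ReLU when $m\le n$ and $n\in\{2,3,4,7,8\}$.
In the mean, about $\max(n,m)$ neurons suffice~\cite{park,cai}.
Bounded width is also known to suffice for shift-equivariant convolutional networks~\cite{lin}.
These results do not transfer to the WBN.
Their constructions act on single coordinates, which rotations mix, and their nontrivial lower bounds use the coordinatewise form of a layer, whereas a WBN block can be any equivariant quadratic map.
For exact realization by polynomial networks, counting weights gives lower bounds at fixed depth~\cite{kileel}, but none when the depth is free.

Here we show that the completeness theorem holds at width $n+m$, and that no smaller function of the multiplicities $n,m\ge2$ can replace it.
The lower bound is the main contribution: it reduces a network of any depth to a single step, and counts only the data of that step.
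The upper bound combines the reversible register programs of Ben-Or and Cleve~\cite{benor} and Buhrman et al.~\cite{buhrman} with the classical noncrossing basis for invariants of binary forms~\cite{kempe,rumer}.
We then determine in which sense a stack with no additional channels, the form used in DPA4, is universal.

\section{Results}

Throughout, the input and output spaces $\cV$ and $\cW$ contain only degrees $l\le L$, each at most $n$ and $m$ times, respectively.
The hidden space is $\cH=V_{\le L_{\max}}\otimes\R^C$, with band limit $L_{\max}$ and width $C$.
Lower bounds refer to the full spaces
\begin{equation}
\cV=V_{\le L}\otimes\R^n,\qquad \cW=V_{\le L}\otimes\R^m .
\label{eq:full}
\end{equation}
Table~\ref{tab:width} collects the results.
Definitions are in Section~\ref{sec:methods}, and formal statements and proofs in Supplementary Section~\ref{sec:proofs}.

\begin{table}[ht]
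\centering\small
\caption{Width required for completeness, for $n,m\ge8$. The third row assumes $n\lceil L/2\rceil\ge n+m-1$, and the fourth assumes $n=m$.}
\label{tab:width}
\begin{tabular}{llcc}
\toprule
\textbf{Sense} & \textbf{Networks} & \textbf{Necessary} & \textbf{Sufficient}\\
\midrule
Exact and uniform~\cite{dpa4} & all & -- & target-dependent\\
\midrule
Exact and uniform & all & $>n+m-\frac{100\sqrt{n+m}}{L+1}$ & $n+m$\\[2pt]
Uniform only & injective blocks, $L_{\max}=L$ & $n+m$ & $n+m$\\
Uniform only & all & $n+1$ & $2n$\\
Mean & all & $\max(n,m)$ & $\max(n,m)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The minimal width of a complete network}

Let $C_*(n,m,L)$ be the least width at which both conclusions of the completeness theorem hold for the spaces~\eqref{eq:full}.
Depth, band limit and number of products may depend on the target.
For all $n,m\ge2$ and $L\ge0$,
\begin{equation}
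n+m-\frac{100\sqrt{n+m}}{L+1}\;<\;C_*(n,m,L)\;\le\;n+m
\label{eq:main}
\end{equation}
(Supplementary Theorems~\ref{thm:upper} and~\ref{thm:lower}).
Thus $C_*=n+m$ whenever $L+1\ge100\sqrt{n+m}$, and $C_*(n,n,L)=2n-O(\sqrt n)$ for every $L$.

The upper bound needs no workspace beyond the input and output.
An intermediate result is added to an occupied output channel and later subtracted, and the previous content of that channel cancels.
Each block is invertible and forms at most one product, on the frames $|k|\le1$ retained by DPA4.
For $m\ge3$ the band limit is $L$ itself.

For the lower bound, consider a homogeneous cubic target.
Its derivative at the origin vanishes, so the network must eventually discard all first-order information about its input.
Until a substantial part is discarded, a narrow network lacks room for some of the outputs.
Afterwards, the cubic dependence of those outputs on the discarded directions can only be assembled from linear and quadratic data.
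These data have too few degrees of freedom.

\subsection{Uniform approximation}

Giving up exactness does not make the invertible construction narrower.
If $n\lceil L/2\rceil\ge n+m-1$, networks with band limit $L$ and injective blocks need width $n+m$ to approximate one explicit quadratic map.
Blocks whose nonlinear term writes to at most $r$ channels need width $n+m-r$ (Supplementary Theorem~\ref{thm:injective}).
For $n=m$ this applies from $L=3$ on.
For the DPA4 reference features, with $L=4$ and 64 channels, the minimal width of an invertible stack at that band limit is therefore 128.

\subsection{Stacks without additional channels}

The DPA4 feed-forward network is a \emph{bare stack}, meaning that $\cV=\cH=\cW$.
For $C\ge2$, bare stacks are not uniformly universal, even with all frames and unlimited depth and products (Supplementary Theorem~\ref{thm:bare}).
The enlargement of the hidden space in ref.~\cite{dpa4} is therefore necessary.
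The obstruction disappears when the error is averaged.
For $C\ge8$, bare stacks with frames $|k|\le1$ approximate every continuous equivariant map in $L^p(\mu)$, for every $1\le p<\infty$ and every finite measure $\mu$ of compact support (Supplementary Theorem~\ref{thm:mean}).
The measure may be concentrated on symmetric features, such as those of crystal sites.

\section{Discussion}

The width of a complete WBN is set by the size of its input and output, and not by the complexity of the target.
For maps of a feature space to itself, exact completeness costs essentially a doubling of the channels, while completeness in the mean costs none.

Two gaps remain.
At small $L$, Eq.~\eqref{eq:main} determines the exact width only up to $O(\sqrt{n+m})$, with a constant that we have not optimized.
For uniform approximation alone, with unrestricted blocks and $n=m$, we locate the width only between $n+1$ and $2n$.
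Our constructions may also be very deep, so they make no prediction about the accuracy of the released DPA4 models, whose feed-forward networks have one block.
Like the original theorem, they concern the polynomial block, without gates.

\section{Methods}
\label{sec:methods}

\subsection{Feature spaces and blocks}

Let $V_l$ be the real irrep of degree $l$, with action $D^l$ and real spherical-harmonic basis $e^l_k$, $|k|\le l$, and put $V_{\le L}=\bigoplus_{l\le L}V_l$.
A feature $x\in\cH$ has components $x^l_c\in V_l$, $1\le c\le C$.
We call a pair $\sigma=(l,c)$ a \emph{slot}, and write $x_\sigma$ for its content and $x_S$ for the contents of a set of slots.
The symbol $\Hom$ denotes equivariant linear maps, and $S^d$ a symmetric power.

In the real basis, the block of ref.~\cite{dpa4} is
\begin{align}
f^{\mathrm X}_a(g)&=\sum_{l,k,c}A^{\mathrm X,l}_{k,a,c}\,\langle x^l_c,D^l(g)e^l_k\rangle,\qquad \mathrm X\in\{\mathrm L,\mathrm R\},\notag\\
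\cB(x)^l_d&=\sum_cP^l_{dc}x^l_c+\delta_{l0}q_d+(2l+1)\sum_{k,a,b}B^l_{d,k,ab}\int_{SO(3)}f^{\mathrm L}_a(g)f^{\mathrm R}_b(g)\,D^l(g)e^l_k\,dg .
\label{eq:block}
\end{align}
The index $k$ is the \emph{frame}, and each pair $(a,b)$ in use is a \emph{product}.
A WBN is a composition $L_{\mathrm{read}}\circ\cB_K\circ\dots\circ\cB_1\circ L_{\mathrm{emb}}$ with equivariant linear maps at both ends.
Every block is an equivariant polynomial map of degree at most two.

\paragraph{Elementary blocks.}
For each triple with $|l_1-l_2|\le l\le l_1+l_2$, fix a nonzero equivariant bilinear coupling $\Gamma:V_{l_1}\times V_{l_2}\to V_l$; it is unique up to scale.
An \emph{elementary block} changes one slot $\tau$ by one of the rules
\begin{equation}
x_\tau\pe\lambda\ \ (\tau\text{ scalar}),\qquad x_\tau\pe\lambda x_\sigma,\qquad x_\tau\pe\lambda\Gamma(x_\sigma,x_{\sigma'}),
\label{eq:elementary}
\end{equation}
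where $\lambda\in\R$ and $\sigma,\sigma'\ne\tau$ have compatible degrees.
Negating $\lambda$ inverts it.

\subsection{Classical results}

The proofs use the following standard facts.
\begin{enumerate}
\item[(F1)] Polynomial equivariants approximate continuous ones uniformly on compact sets. A continuous equivariant map on a compact invariant set has a continuous equivariant extension with the same supremum norm. These follow from the Weierstrass and Tietze theorems by averaging over the group.
\item[(F2)] The $SL_2$-invariant polynomials in $z_0,\dots,z_d\in\mathbb C^2$ that are homogeneous in each $z_i$ are spanned by the products $\prod_{i<j}\det(z_i,z_j)^{e_{ij}}$ for which the chords $ij$ with $e_{ij}>0$ do not cross when $0,\dots,d$ are placed in order on a circle~\cite{kempe,rumer}.
\item[(F3)] A semialgebraic family of dimension $a$ of sets of dimension at most $b$ has a union of dimension at most $a+b$. From a semialgebraic family of nonempty sets one can choose points semialgebraically, with equal choices for equal sets~\cite{dries}. A representation of SO(3) has finitely many conjugacy classes of stabilizers~\cite{bredon}.
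\item[(F4)] An odd continuous map from the unit sphere of $\R^d$ to $\R^{d'}\setminus\{0\}$ requires $d'\ge d$, and has odd degree if $d'=d$ (Borsuk; see~\cite{deimling}).
\item[(F5)] The common zero set in $\R^d$ of polynomials of degree at most two has at most $2\cdot3^{d-1}$ connected components~\cite{milnor}.
\end{enumerate}

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S-\arabic{section}}
\begin{center}{\Large\bfseries Supplementary Information}\end{center}

\section{Statements and proofs}
\label{sec:proofs}

The first two subsections prove Eq.~\eqref{eq:main}.
The other two treat uniform approximation and bare stacks.

\subsection{Completeness at fixed width}

The first lemma is the Wigner-frame form of the fact that vector signals recover all couplings~\cite{xie,heyraud}.

\begin{lemma}[One product per elementary block]
\label{lem:frames}
Every elementary block has the form~\eqref{eq:block}, with at most one product and with frames $|k|\le1$.
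\end{lemma}

\begin{proof}
The first two rules in~\eqref{eq:elementary} use only $P$ and $q$.
For the third, let $t$ be the invariant trilinear form of unit norm on $V_{l_1}\times V_{l_2}\times V_l$.
Haar averaging is the orthogonal projection onto invariants, so
\[
\int\langle x,D^{l_1}(g)a\rangle\langle y,D^{l_2}(g)b\rangle\langle w,D^l(g)c\rangle\,dg=t(a,b,c)\,t(x,y,w).
\]
It suffices to find basis vectors $a,b,c$ with $|k|\le1$ and $t(a,b,c)\ne0$.
By trilinearity we may look among complex weight vectors $v_k$ with $|k|\le1$.
The weight-zero vector of $V_l\subset V_{l_1}\otimes V_{l_2}$ has the form $\sum_k c_k\,v_k\otimes v_{-k}$ and is an eigenvector of the Casimir operator.
In the basis $v_k\otimes v_{-k}$ this operator is tridiagonal with nonzero off-diagonal entries.
Hence $c_0=c_1=0$ would force all $c_k$ to vanish.
One of the weight triples $(0,0,0)$ and $(1,-1,0)$ therefore gives a nonzero value of $t$.
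\end{proof}

A \emph{tree} is an iterated coupling of input slots, which are its leaves.

\begin{lemma}[Two spanning sets of trees]
\label{lem:trees}
Suppose that $\cV$ has degrees at most $L$, and let $l\le L$.
The polynomial equivariant maps $\cV\to V_l$ without constant term are spanned by
\textup{(a)} the trees in which every coupling has a leaf as its second operand, and also by
\textup{(b)} the trees all of whose nodes have degree at most $L$.
\end{lemma}

\begin{proof}
By polarization it suffices to span the equivariant multilinear maps $V_{l_1}\times\dots\times V_{l_d}\to V_{l_0}$, where all $l_i\le L$.
Decomposing the tensor product one factor at a time gives (a), as in ref.~\cite{dpa4}.

For (b), regard these maps as invariant tensors in $V_{l_0}\otimes\dots\otimes V_{l_d}$.
We show by induction that they are spanned by unrooted trivalent trees of couplings with edge degrees at most $L$; rooting at the factor $0$ then gives the claim.
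The cases $d\le2$ are immediate.
The trees are real, so we may complexify and identify $V_{l_i}$ with the forms of degree $2l_i$ in $z_i\in\mathbb C^2$.

Take a product from (F2) and complete its chords to a triangulation of the polygon.
Some vertex $i$ of the triangulation is joined only to its two neighbours.
Its exponents sum to $2l_i$, so $\det(z_i,z_j)^{l_i}$ divides the product for one neighbour $j$.
The multiples of this power form a subrepresentation of $V_{l_i}\otimes V_{l_j}$ isomorphic to $S^{l_i}\mathbb C^2\otimes S^{2l_j-l_i}\mathbb C^2$, whose constituents $V_{l'}$ satisfy $l'\le l_j\le L$.
The product is thus a sum of terms in which $i$ and $j$ are coupled to one degree $l'\le L$, contracted with an invariant tensor having one factor fewer.
The induction hypothesis applies to that tensor.
\end{proof}

The next lemma adapts the register programs of refs.~\cite{benor,buhrman}.

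\begin{lemma}[Computing in occupied slots]
\label{lem:shear}
Let $S$ be a set of slots of $V_{\le L}\otimes\R^C$ that omits at least three slots of each degree.
For every $\tau\notin S$ and every polynomial equivariant map $T$ with values in the irrep of $\tau$, the map $x_\tau\pe T(x_S)$, which fixes all other slots, is a composition of elementary blocks.
If $S$ omits only two slots of each degree, the same holds after raising the band limit.
\end{lemma}

\begin{proof}
Composing such maps adds the functions $T$, and constants are elementary.
By Lemma~\ref{lem:trees}(b) it suffices to treat multiples of trees.
We induct on the size of the tree, for all $\tau\notin S$ at once.
A leaf is elementary.
For $T=\lambda\Gamma(T_1,T_2)$, choose distinct slots $\sigma,\sigma'\notin S\cup\{\tau\}$ with the degrees of $T_1,T_2$.
Let $E^\pm$ be the elementary block $x_\tau\pe\pm\lambda\Gamma(x_\sigma,x_{\sigma'})$, and perform from left to right
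\[
E^+,\quad x_\sigma\pe T_1,\quad E^-,\quad x_{\sigma'}\pe T_2,\quad E^+,\quad x_\sigma\me T_1,\quad E^-,\quad x_{\sigma'}\me T_2 .
\]
The slots $\sigma,\sigma'$ return to their initial values $a,b$, and $x_\tau$ gains $\lambda$ times
\[
\Gamma(a,b)-\Gamma(a+T_1,b)+\Gamma(a+T_1,b+T_2)-\Gamma(a,b+T_2)=\Gamma(T_1,T_2).
\]
With two omitted slots, use Lemma~\ref{lem:trees}(a) and a band limit that accommodates the trees.
Now $T_2=x_{\sigma'}$ with $\sigma'\in S$, and the sequence $E^-$, $x_\sigma\pe T_1$, $E^+$, $x_\sigma\me T_1$ suffices.
\end{proof}

\begin{theorem}[Completeness at width $n+m$]
\label{thm:upper}
Let $\cV,\cW$ have degrees at most $L$ and multiplicities at most $n,m$, where $m\ge2$.
WBNs of width $n+m$ built from elementary blocks realize every polynomial equivariant map $\cV\to\cW$ exactly, and approximate every continuous equivariant map uniformly on compact sets.
If $m\ge3$, one can take $L_{\max}=L$.
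\end{theorem}

\begin{proof}
Embed the input in the first $n$ channels and set the other $m$ to zero.
Let $S$ be the set of input slots.
Lemma~\ref{lem:shear} adds each component of a polynomial target to its own slot among the last $m$ channels, without disturbing the components already written.
The readout selects these slots.
By Lemma~\ref{lem:frames} the composition is a WBN, and (F1) gives the approximation statement.
\end{proof}

\subsection{Optimality among all Wigner bilinear networks}

In this subsection $M=L+1$, so that $\dim V_{\le L}=M^2$.

\begin{lemma}[Counting cubic couplings]
\label{lem:count}
If $X$ contains $V_{\le L}\otimes\R^r$ and the representations $Y,W$ have degrees at most $L$, then
\[
\dim\Hom(Y\otimes S^2X,W)\ge\frac{r^2M}{48}\,\dim Y\,\dim W .
\]
\end{lemma}

\begin{proof}
For $j\le L$, the multiplicity of $V_j$ in $V_{\le L}\otimes V_{\le L}$ is the number of pairs $l_1,l_2\le L$ with $|l_1-l_2|\le j\le l_1+l_2$, namely
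\[
\mu_j=(2j+1)M-\tfrac32j(j+1).
\]
For $j\ge1$ we have $\mu_j-M\ge jM/2\ge(2j+1)M/6$, and the pairs $l_1<l_2$ give at least $(\mu_j-M)/2$ copies of $V_j$ in $S^2V_{\le L}$.
For $j=0$ both multiplicities equal $M$.
Now $S^2X$ contains $\binom r2$ copies of $V_{\le L}\otimes V_{\le L}$ and $r$ copies of $S^2V_{\le L}$.
It therefore contains each $V_j$, $j\le L$, at least $r^2(2j+1)M/12$ times.

Both sides of the claim are additive in $Y$ and in $W$, and symmetric in the two.
We may thus take $Y=V_a$ and $W=V_b$ with $b\le a\le L$.
Each copy of $V_j$ with $a-b\le j\le a$ contributes one dimension, and
\[
\sum_{j=a-b}^{a}(2j+1)=(b+1)(2a-b+1)\ge\tfrac14(2a+1)(2b+1).\qedhere
\]
\end{proof}

\begin{theorem}[Lower bound for exact realization]
\label{thm:lower}
Let $n,m\ge2$ and let $\cV,\cW$ be the spaces~\eqref{eq:full}.
If every polynomial equivariant map $\cV\to\cW$ is a WBN of width $C$, with arbitrary depth, band limit, frames and products, then
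\[
C>n+m-100\sqrt{n+m}/M .
\]
If $C\ge\max(n,m)$ violates this inequality, the homogeneous cubic equivariants realized at width $C$ form a set of measure zero.
\end{theorem}

\begin{proof}
\emph{Step 1 (normalization).}
Realizing $|x|^2$ in a scalar output slot forces $L_{\mathrm{emb}}$ to be injective, so $C\ge n$.
Realizing $(s,s^2,\dots,s^m)$ in the scalar outputs, for a scalar input $s$, forces $C\ge m$.
We may therefore assume that
\[
\nu=n+m-C\quad\text{satisfies}\quad1\le\nu\le\min(n,m).
\]
Let $F$ be a homogeneous cubic realized at width $C$.
After padding we have $L_{\max}\ge2L$ and $\cV,\cW\subset\cH$.
Counting the embedding and the readout as steps, $F$ is the restriction to $\cV$ of a composition $q_J\circ\dots\circ q_1$ of equivariant maps $\cH\to\cH$ of degree at most two.
Put $h_i=q_i\circ\dots\circ q_1|_{\cV}$.
Each $h_i(0)$ is an invariant vector, and $h_0(0)=h_J(0)=0$.
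Replacing $q_i(y)$ by $q_i(y+h_{i-1}(0))-h_i(0)$, we may assume that every $q_i$ fixes the origin.

\emph{Step 2 (the decisive step).}
The kernel of $dh_i(0)$ is a subrepresentation of $\cV$, equal to $0$ for $i=0$ and to $\cV$ for $i=J$.
Choose $i$ so that $U=\ker dh_i(0)$ and $U'=\ker dh_{i+1}(0)$ satisfy
\begin{equation}
\dim U<\nu M^2/2\le\dim U' .
\label{eq:threshold}
\end{equation}
Write $h=h_i$, $q=q_{i+1}$ and $F=\Psi\circ q\circ h$, where $\Psi:\cH\to\cW$ is polynomial and equivariant with $\Psi(0)=0$.
Let $\Lambda=dh(0)$, let $\Lambda^+$ be its pseudoinverse, and let $Z$ be the orthogonal complement of its image.
The map $\psi(x)=x+\Lambda^+(h(x)-\Lambda x)$ is an equivariant local diffeomorphism tangent to the identity.
Moreover, $\Lambda\psi(x)$ is the projection of $h(x)$ onto the image of $\Lambda$.
Hence
\[
h(\psi^{-1}(x))=\Lambda x+\phi_2(x)+\phi_3(x)+O(|x|^4),
\]
where $\phi_d$ is equivariant, homogeneous of degree $d$, and takes values in $Z$.
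Since $F$ is a homogeneous cubic, $F\circ\psi^{-1}=F+O(|x|^4)$.

Write $q(y)=Ay+Q(y,y)$ with $Q$ symmetric and bilinear.
Let $g_1,g_2,g_3$ be the first three Taylor terms of $q\circ h\circ\psi^{-1}$.
Then $g_1=A\Lambda$ has kernel $U'$, and $g_3=A\phi_3+2Q(\Lambda x,\phi_2)$.
With $\Psi_d$ the symmetric $d$-linear Taylor coefficients of $\Psi$, comparison of cubic terms gives
\begin{equation}
F=\Psi_1A\phi_3+2\Psi_1Q(\Lambda x,\phi_2)+2\Psi_2(g_1,g_2)+\Psi_3(g_1,g_1,g_1).
\label{eq:cubic}
\end{equation}

\emph{Step 3 (removing the two free cubic terms).}
Let $u_l$ be the multiplicity of $V_l$ in $U$.
For $l\le L$, its multiplicity in $Z$ is $C-(n-u_l)=m-\nu+u_l$.
The orthogonal complement of $\Psi_1AZ$ in $\cW$ therefore contains a subrepresentation $W$ with multiplicities $\max(\nu-u_l,0)$.
These are at most $\nu$, and~\eqref{eq:threshold} gives $\dim W\ge\nu M^2/2$.
The orthogonal projection $\pi$ onto $W$ annihilates the first term of~\eqref{eq:cubic}.

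Choose $Y\subset U'$ by reducing to $\lfloor n/2\rfloor$ every multiplicity that exceeds this value.
Since $\lfloor n/2\rfloor\ge n/3$, we have $\dim Y\ge\nu M^2/6$.
The orthogonal complement $X$ of $Y$ in $\cV$ has all multiplicities at least $n/2$.
The last term of~\eqref{eq:cubic} depends only on the $X$-component of $x$.

The quadratic maps $\phi_2,g_2$ take values in $\cH_2=V_{\le2L}\otimes\R^C$, whatever the band limit.
We have thus found $\beta,\beta'\in\Hom(\cV\otimes\cH_2,W)$ such that
\begin{equation}
\pi F(x)-\beta(x,\phi_2(x))-\beta'(x,g_2(x))\quad\text{depends only on the $X$-component of $x$.}
\label{eq:constraint}
\end{equation}
For fixed data $(Y,W,\phi_2,g_2,\beta,\beta')$, this condition prescribes $\pi F$ on the summand $Y\otimes S^2X$ of $S^3\cV$.
By Lemma~\ref{lem:count}, it confines $F$ to an affine subspace of $\Hom(S^3\cV,\cW)$ of codimension at least
\[
\Delta=\frac{n^2M}{192}\cdot\frac{\nu M^2}{6}\cdot\frac{\nu M^2}{2}=\frac{n^2\nu^2M^5}{2304}.
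\]

\emph{Step 4 (counting the data).}
The representation $V_{\le L}\otimes V_{\le L}$ has $\sum_{l_1,l_2\le L}(2\min(l_1,l_2)+1)\le M^3$ irreducible summands.
Subrepresentations with given multiplicities are parametrized by products of $M$ Grassmannians.
Using $\nu\le n$, $m\le C$ and $n,C\ge2$, the numbers of parameters are at most
\begin{align*}
(\phi_2,g_2):&\quad 2\tbinom{n+1}{2}CM^3\le\tfrac32Cn^2M^3, &
Y:&\quad Mn^2/4\le\tfrac18Cn^2M^3,\\
(\beta,\beta'):&\quad 2n\nu CM^3\le2Cn^2M^3, &
W:&\quad M\nu m\le\tfrac12Cn^2M^3 .
\end{align*}
The data therefore range over a semialgebraic set of dimension at most $\Pi=\frac{33}{8}Cn^2M^3$, which depends on neither the depth nor the band limit.

If $\Delta>\Pi$, then by (F3) the cubics that satisfy~\eqref{eq:constraint} for some data have positive codimension, and hence measure zero.
The inequality $\Delta>\Pi$ reads $\nu^2M^2>9504\,C$.
It holds whenever $\nu\ge100\sqrt{n+m}/M$, which proves both assertions.
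\end{proof}

\begin{remark}[Other bilinear architectures]
The proof uses only that the blocks are equivariant and of degree at most two.
It applies equally to stacks of Clebsch--Gordan, Gaunt or matrix products.
\end{remark}

\subsection{Uniform approximation by injective or low-rank blocks}

A block has \emph{rank at most $r$} if, after subtracting an equivariant linear map, its degree-$L$ output lies in $V_L\otimes E$ for a fixed subspace $E\subset\R^C$ of dimension at most $r$.
Elementary blocks are injective and have rank at most one.
The following argument is in the tradition of the topological width bounds of refs.~\cite{hwang,chu}.

\begin{theorem}[Lower bound for uniform approximation]
\label{thm:injective}
Let $\cV,\cW$ be the spaces~\eqref{eq:full}, with $n\lceil L/2\rceil\ge n+m-1$.
There is a quadratic equivariant map $F:\cV\to\cW$ whose uniform approximation on compact sets by WBNs of band limit $L$ requires $C\ge n+m$ if all blocks are injective, and $C\ge n+m-r$ if all blocks have rank at most $r$, where $r\ge1$.
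\end{theorem}

\begin{proof}
\emph{Step 1 (the target).}
Let $\mathcal D$ be the group generated by the rotation through $2\pi/L$ about the third axis and the half-turn about the first.
The $\mathcal D$-fixed part of $V_{\le L}$ is spanned by the zonal harmonics $p_l$ of even degree and by $e=\operatorname{Re}(r_1+ir_2)^L\in V_L$.
For a $\mathcal D$-fixed feature $y$, let $\eta(y)$ be the vector of coefficients of $e$ in its channels.
The rotation $\varrho$ through $\pi/L$ about the third axis fixes each $p_l$ and negates $e$.
Thus $\varrho y=y$ if and only if $\eta(y)=0$.

For even $l<L$, the coupling $\Gamma(p_l,e)\in V_L$ is fixed by $\mathcal D$ and negated by $\varrho$, so it is a multiple of $e$.
The multiple is nonzero, because
\[
\langle LL\,l0|LL\rangle=(2L)!\sqrt{\frac{2L+1}{(2L-l)!\,(2L+l+1)!}} .
\]
Normalize $\Gamma$ so that $\Gamma(p_l,e)=e$.
By hypothesis there are distinct input slots $\sigma_1,\dots,\sigma_{n+m-1}$ of even degree below $L$.
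Define
\[
F(x)^L_j=\sum_{i=1}^n\Gamma(x_{\sigma_{i+j-1}},x^L_i),\qquad1\le j\le m,
\]
with all other outputs zero.

For $w\in\R^m$ and $z\in\R^n$, let $(w*z)_t=\sum_{i+j-1=t}w_jz_i$.
This is a product of polynomials, so it is nonzero when $w,z\ne0$.
Let $x(w,z)$ hold $z_ie$ in slot $(L,i)$, the zonal harmonic times $(w*z)_t$ in slot $\sigma_t$, and zero elsewhere.
Then
\[
x(-w,-z)=\varrho\,x(w,z),\qquad\langle\eta(F(x(w,z))),w\rangle=|w*z|^2 .
\]
Let $\Sigma=\{(w,z):|w|=|z|=1\}$.
Any network $\cN$ sufficiently close to $F$ on the compact set $x(\Sigma)$ satisfies $\langle\eta(\cN(x(w,z))),w\rangle>0$ on $\Sigma$.

\emph{Step 2 (odd maps).}
Let $\eta_i(w,z)\in\R^C$ be the value of $\eta$ after $i$ blocks.
It is odd in $(w,z)$.
It has no zero on $\Sigma$, since a $\varrho$-fixed hidden feature would produce a $\varrho$-fixed output.
Write $\simeq$ for homotopy through odd maps without zeros on $\Sigma$.
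The map $\eta_0$ depends only on $z$.
If $R$ is the degree-$L$ matrix of the readout, then $\langle\eta_K,R^{\top}w\rangle>0$.
Hence $\eta_K\simeq R^{\top}w$, which depends only on $w$.

A homotopy of this kind in $\R^{C'}$, from a function of $z$ to a function of $w$, defines an odd map without zeros on the join of the two spheres.
That join is the unit sphere of $\R^{n+m}$, so (F4) gives $C'\ge n+m$.
It remains to connect $\eta_0$ to $\eta_K$.

\emph{Step 3 (the homotopy).}
Injective equivariant maps preserve stabilizers.
With injective blocks, therefore, $\eta_K(tw,z)\ne0$ for $0\le t\le1$, because the corresponding value of $\eta_0$ is nonzero and independent of $t$.
This connects $\eta_K$ directly to a function of $z$, and Step~2 gives $C\ge n+m$.

For a block of rank at most $r$, write $\eta_{i+1}=P\eta_i+E\theta$, where $P,E$ are matrices and $\theta:\Sigma\to\R^r$ is odd and continuous.
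In $\R^{C+r}$ we have $(\eta_i,0)\simeq(\eta_i,\theta)$.
The singular linear map $T(a,b)=(Pa+Eb,0)$ sends $(\eta_i,\theta)$ to $(\eta_{i+1},0)$.
Choose $T'$ of positive determinant so close to $T$ that $T'(\eta_i,\theta)\simeq(\eta_{i+1},0)$.
A path of invertible matrices from the identity to $T'$ then gives $(\eta_i,0)\simeq(\eta_{i+1},0)$.
Concatenating over $i$ yields $C+r\ge n+m$.
\end{proof}

\subsection{Bare stacks}

\begin{theorem}[Failure of uniform universality]
\label{thm:bare}
Let $C\ge2$ and let $N>2\cdot3^{C-1}$ be prime.
Let $F$ be the equivariant map of $V_{\le L}\otimes\R^C$ that replaces the first two scalars, written $\zeta=s_1+is_2$, by $\zeta^N$ and fixes all other slots.
Then $F$ is not a uniform limit, on the ball of radius two, of WBNs of width $C$ with arbitrary depth, band limit, frames and products.
\end{theorem}

\begin{proof}
\emph{Step 1 (separated points stay separated).}
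Equivariant maps send invariant vectors to invariant vectors.
On purely scalar inputs, a network $\cN$ is therefore a composition of maps $\R^C\to\R^C$ of degree at most two.
Call the identity and the partial compositions its \emph{stages}.

Let $\omega$ multiply $\zeta$ by $e^{2\pi i/N}$, so that $F\circ\omega=F$.
For $c$ on the unit circle of the $\zeta$-plane, let $B_c\subset\R^C$ be the closed ball of radius $2\rho$ about $c$.
Take $\rho\le1/2$ so small that $F$ is injective on every $B_c$.
By compactness there is $\delta>0$ such that $|F(y)-F(y')|>2\delta$ whenever $y,y'\in B_c$ and $|y-y'|\ge\rho$.
Suppose that $|\cN-F|\le\delta$ on the ball of radius two.
Since $\cN$ factors through every stage $h$,
\begin{equation}
h(\omega^ay)=h(\omega^by'),\quad y,y'\in B_c\quad\Longrightarrow\quad|y-y'|<\rho .
\label{eq:separate}
\end{equation}

\emph{Step 2 (the sheets merge all at once).}
By~\eqref{eq:separate}, the Brouwer degree $\deg(h,\omega^aB_c,h(\omega^by))$ is defined for $|y-c|\le\rho$.
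By homotopy invariance it is independent of $y$ and $c$.
Moving $c$ along the circle to $\omega c$ shows that it depends only on $a-b\in\mathbb Z/N$; denote it by $d_h(a-b)$.

For $0\le t\le1$, the map $u\mapsto h(c+2\rho u)-h(c-2t\rho u)$ has no zero on the unit sphere, again by~\eqref{eq:separate}.
At $t=1$ it is odd, so $d_h(0)\ne0$ by (F4).
If $d_h(b)\ne0$, then $h(c)=h(\omega^by)$ for some $y\in B_c$, and $|y-c|<\rho$.
Computing the degree over $\omega^aB_c$ at this common value gives $d_h(a)=d_h(a-b)$ for all $a$.
Since $N$ is prime, every stage is either \emph{split}, meaning that $d_h$ is supported at $0$, or \emph{merged}, meaning that $d_h$ is a nonzero constant.

The identity is split.
The final stage is merged: the linear homotopy from $\cN-\cN(c)$ to $F-F(c)$ has no zero on the boundary of $\omega^aB_c$, so $d_{\cN}\equiv1$.

\emph{Step 3 (one step cannot merge them).}
Choose a split stage $h$ whose successor $h'=q\circ h$ is merged, and let $Z=q^{-1}(h'(c))$.
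By~\eqref{eq:separate} for $h'$, the set $Z$ avoids the image under $h$ of the boundary of every $\omega^aB_c$.
The vector $(\deg(h,\omega^aB_c,v))_{a\in\mathbb Z/N}$ is therefore locally constant in $v\in Z$.
Since $h'$ is merged, for every $b$ there is $y_b$ with $|y_b-c|<\rho$ and $h(\omega^by_b)\in Z$.
At this point the vector is nonzero exactly in position $b$, because $h$ is split.
Thus $Z$ has at least $N$ components, contradicting (F5).
\end{proof}

\begin{remark}[Gated blocks]
The proof needs only continuity and a uniform bound on the number of components of the fibres of a block.
A gated and normalized DPA4 block of fixed dimensions is definable, jointly with its weights, in the real exponential field.
Such a bound then follows from o-minimality~\cite{wilkie,dries}.
With a larger prime $N$, the theorem therefore also covers stacks of the deployed block.
\end{remark}

The last proof follows the encoding strategy of Park et al.~\cite{park}.
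The additional difficulty is that an invariant code cannot record the orientation of the input.

\begin{theorem}[Universality in the mean]
\label{thm:mean}
Let $\cH=V_{\le L}\otimes\R^C$ with $C\ge8$, let $\mu$ be a finite Borel measure on $\cH$ with compact support, and let $1\le p<\infty$.
Every continuous equivariant $F:\cH\to\cH$ is a limit in $L^p(\mu)$ of bare stacks of elementary and linear blocks.
\end{theorem}

\begin{proof}
\emph{Step 1 (four channels carry the orientation).}
For $\lambda\in\R^C$, write $x\lambda\in V_{\le L}$ for the corresponding combination of the channels of $x$.
Suppose that $x$ has stabilizer $H$ and that $y_1,\dots,y_4\in V_{\le L}$ are fixed by $H$.
Then
\begin{equation}
(y_i+x\lambda_i)_{i\le4}\ \text{ has stabilizer $H$ for almost all }\lambda_1,\dots,\lambda_4 .
\label{eq:generic}
\end{equation}
Indeed, a rotation outside $H$ fixes $y_i+x\lambda_i$ only for $\lambda_i$ in a proper affine subspace.
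By (F3) the exceptional set has dimension at most $3+4(C-1)<4C$.

Let $a(x)$ consist of the nonscalar slots of channels 1 to 4, and $b(x)$ of those of channels 5 to 8.
Apply~\eqref{eq:generic} with $y_i=0$, together with Fubini's theorem.
After an invertible channel mixing, which we take as the first block, $a(x)$ and $x$ have the same stabilizer for $\mu$-almost every $x$.
Let $\Omega$ be the invariant set of such points in a ball about the origin containing the support of $\mu$.

By (F3), choose rotations $R(a)$ semialgebraically so that $R(a)^{-1}a$ depends only on the orbit of $a$ and has its stabilizer in a fixed finite list.
Put $\xi(x)=R(a(x))^{-1}x$.
For $x\in\Omega$ and a rotation $g$, the rotation $R(ga)^{-1}gR(a)$ fixes $a(\xi(x))$, and hence fixes $\xi(x)$.
In particular, $\xi$ is invariant on $\Omega$.

\emph{Step 2 (a target with finitely many orbits).}
Cover the range of each slot by finitely many disjoint Borel cells of small diameter.
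The \emph{label} $\alpha(x)$ records the stabilizer $H_\alpha$ of $\xi(x)$ and the cell of each of its slots.
For every label that occurs, choose a value $\xi_\alpha$ of $\xi$ with that label.
The point $F(\xi_\alpha)$ is fixed by $H_\alpha$.
By~\eqref{eq:generic}, there is an arbitrarily close $H_\alpha$-fixed point $y_\alpha$ such that $b(y_\alpha)$ has stabilizer exactly $H_\alpha$.
A further small perturbation makes the second scalars $s_2(y_\alpha)$ pairwise distinct.

Define $\widetilde F(x)=R(a(x))\,y_{\alpha(x)}$.
This map is Borel and, by Step~1, equivariant on $\Omega$.
The error $|\widetilde F(x)-F(x)|=|y_{\alpha(x)}-F(\xi(x))|$ is uniformly as small as we wish.

\emph{Step 3 (computing in place).}
We compute $\widetilde F$ on $\Omega$ by updating one slot at a time, in three rounds.
\begin{enumerate}
\item For each slot $\sigma$ other than the first scalar $s_1$, the stabilizer of $\xi$ and the cell of $\xi_\sigma$ are determined by $(a,x_\sigma)$.
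Encode this pair as one digit of an integer, with a separate position for each $\sigma$.
Add the contribution of this digit to $s_1$, scaled by a constant larger than the diameter of $\Omega$.
Afterwards $s_1$ determines all digits and its own former value, and hence $\alpha$.
\item Now $(a,s_1)$ determines $\widetilde F(x)$.
Overwrite every other slot with its value in $\widetilde F(x)$.
\item The new $s_2$ determines $\alpha$, and the new $b$ then determines the coset $R(a)H_\alpha$.
Thus $(b,s_2)$ determines $\widetilde F(x)$.
Overwrite $s_1$ and the slots of $a$ with their values in $\widetilde F(x)$.
\end{enumerate}
Each value added or written is a bounded Borel equivariant function of $x$.
It is determined by the current contents of a set of other slots, with at most five slots of each degree.

\emph{Step 4 (continuous updates).}
By Lusin's theorem, these finitely many functions are continuous on a compact set $\Omega'\subset\Omega$ whose complement has arbitrarily small measure.
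By equivariance and compactness of the group, we may take $\Omega'$ invariant.
On $\Omega'$, each function is constant on the fibres of the continuous map that sends $x$ to the slots being read.
It is therefore a continuous equivariant function of those slots, on a compact invariant set.
Extend it by (F1), preserving its bound.

The composition of the extended updates equals $\widetilde F$ on $\Omega'$.
Since every slot is eventually overwritten, each output slot is everywhere bounded by $\max_\alpha|y_\alpha|$, independently of $\Omega'$.
The composition therefore approaches $\widetilde F$ in $L^p(\mu)$ as $\mu(\Omega\setminus\Omega')\to0$.
Finally, an overwrite is a linear block that clears the slot, followed by an addition.
Because $C\ge8$, Lemma~\ref{lem:shear} and (F1) approximate every update uniformly on compact sets, and hence also their composition.
\end{proof}

\begin{remark}[Minimal width in the mean]
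Padding with zeros gives width $\max(n,m,8)$ for maps $\cV\to\cW$.
For the spaces~\eqref{eq:full}, no width below $\max(n,m)$ suffices.
To see this, take $\mu$ uniform on the unit ball of scalar inputs.
If $C<n$, the network is constant along some direction there, and $|x|^2$ has a fixed positive distance from all such functions.
If $C<m$, its scalar outputs lie in a hyperplane, and $(s,\dots,s^m)$ has a fixed positive distance from all such maps.
\end{remark}

\end{document}
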